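# An Exact Condition for Posterior Propriety in Hierarchical Linear Mixed Models With a Correlated Pair of Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed models often contain correlated random effects, such as an intercept and a slope, whose covariance matrix receives an improper prior. The propriety theorem of Hobert and Casella (1996) allows only scalar variance components. We give a necessary and sufficient condition for models with one unknown $2\times2$ covariance matrix and any number of scalar components. The fixed effects have a flat prior and a full rank design, the priors on the components are powers of their determinants, and the error sum of squares is assumed positive. The random effects design is arbitrary. The condition consists of finitely many rank inequalities for block bidiagonal matrices with at most three block rows. The number three cannot be lowered, although one block row suffices for flat priors. A reduction theorem carries the exact result to certain models with more or larger covariance matrices. For the remaining models we give a necessary condition and a sufficient condition, which need not agree. Applications to animal breeding and growth curves are included.

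KEYWORDS: Animal Breeding; Covariance Components; Improper Posterior; Matrix Pencil; Random Slopes; Variance Components.

## 1. INTRODUCTION

When each subject in a mixed model has its own intercept and slope, the two effects are usually allowed to be correlated. A convenient improper prior for their covariance matrix is a power of its determinant, the flat prior being a special case. The Gibbs conditionals then have standard forms. As Hobert and Casella (1996) showed, however, neither proper conditionals nor plausible Gibbs output can establish that a posterior distribution exists.

A small example shows what is new when the effects are correlated. Suppose that $q$ subjects, with distinct ages $h_1,\ldots,h_q$ at entry, are measured in duplicate at entry and again a year later:

$$y_{itk}=f(h_i+t)+u_{i1}+t\,u_{i2}+\epsilon_{itk},\qquad i=1,\ldots,q,\quad t=0,1,\quad k=1,2. \tag{1.1}$$

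Here $f$ is a polynomial of degree less than $p$, with $1\le p\le q$, the pairs $(u_{i1},u_{i2})$ are iid $N_2(0,\Sigma)$, and the errors are iid $N(0,\sigma_\epsilon^2)$. Take a flat prior on the coefficients of $f$, $\pi(\sigma_\epsilon^2)\propto1/\sigma_\epsilon^2$, and $\pi(\Sigma)\propto|\Sigma|^{-(a+3/2)}$. Assume that some pair of duplicates differs. We will show that the posterior is proper if and only if

$$1<-2a<q-\kappa_p,\qquad \kappa_1=1,\quad\kappa_2=\tfrac32,\quad\kappa_3=\tfrac53,\quad\kappa_p=\tfrac p2\ \ (p\ge4). \tag{1.2}$$

The inverted Wishart conditional of $\Sigma$ is proper throughout $1<-2a<q-1$, so it gives no warning of these thresholds. The values $3/2$ and $5/3$ reflect how quickly the design loses rank as the leading eigenvector of $\Sigma$ turns toward the intercept axis.

The example raises two questions. 1. Which power priors give a proper posterior when a correlated pair of effects is combined with other random factors in an arbitrary design? 2. How far does the answer extend to more and larger covariance matrices?

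For scalar components, Hobert and Casella (1996, Theorem 1) gave necessary conditions and sufficient conditions. These agree when there is one random factor, or when the random effects design has full column rank after the fixed effects are projected out. Sun, Tsutakawa and He (2001) extended that work to priors of inverted gamma form. Román and Hobert (2012) gave conditions for geometric ergodicity of the Gibbs sampler, which imply propriety.

For an unknown covariance matrix, the closest exact result known to us is that of Berger, Strawderman and Tang (2005). They treat a wider class of priors, but only exchangeable mean vectors observed with known error covariance. Berger, Sun and Song (2020) and Lin, Sun and Song (2021) study one particular prior in multilevel models. Michalak and Morris (2016) give sufficient conditions which, for improper covariance priors, require a random effects design of full column rank (see the account in Rao and Roy 2023).

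Section 2 answers the first question, and Section 3 gives two applications. Section 4 gives a partial answer to the second question, and Section 5 describes what remains open. Proofs are in the Appendix.

## 2. MIXED MODELS WITH CORRELATED EFFECTS

### 2.1 The Models

Let

$$y=X\beta+\sum_{i=1}^rZ_iu_i+\epsilon, \tag{2.1}$$

where $y$ is $n\times1$ and $X$ is $n\times p$. Factor $i$ has $q_i$ levels and $d_i$ random coefficients at each level. Accordingly $Z_i=(Z_{i1},\ldots,Z_{id_i})$, where each $Z_{ik}$ is a known $n\times q_i$ matrix. Write $Z=(Z_1,\ldots,Z_r)$. The hierarchy is

$$\begin{gathered}u_i\mid\Sigma_i\sim N(0,\Sigma_i\otimes I_{q_i}),\qquad\epsilon\mid\sigma_\epsilon^2\sim N(0,\sigma_\epsilon^2I_n),\\ \pi(\beta,\sigma_\epsilon^2,\Sigma_1,\ldots,\Sigma_r)\propto(\sigma_\epsilon^2)^{-(b+1)}\prod_{i=1}^r|\Sigma_i|^{-a_i-(d_i+1)/2},\end{gathered} \tag{2.2}$$

with $u_1,\ldots,u_r,\epsilon$ conditionally independent. Each $\Sigma_i$ ranges over the positive definite $d_i\times d_i$ matrices. Taking every $d_i=1$ gives the model of Hobert and Casella (1996). Flat priors correspond to $b=-1$ and $a_i=-(d_i+1)/2$.

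Two assumptions are in force throughout. The first is that $X$ has rank $p$. The second is that $\mathrm{SSE}>0$, where SSE is the squared distance from $y$ to the column space of $(X,Z)$. Sun et al. (2001) also require this for power priors, and it holds with probability one when $n>\operatorname{rank}(X,Z)$.

Put $P_X=I-X(X'X)^{-1}X'$. For positive definite $\Gamma_1,\ldots,\Gamma_r$, define

$$M=I_n+\sum_iP_XZ_i(\Gamma_i\otimes I_{q_i})Z_i'P_X,\qquad J=\int|M|^{-1/2}\prod_i|\Gamma_i|^{-a_i-(d_i+1)/2}\,d\Gamma_i. \tag{2.3}$$

Lemma 1 of the Appendix shows that the posterior is proper exactly when $J<\infty$ and condition (iii) below holds.

### 2.2 Propriety Results

In this subsection $d_1=2$ and $d_i=1$ for $i\ge2$. For an angle $\theta$ and a set $S\subseteq\{2,\ldots,r\}$, let

$$A_\theta=P_X(Z_{11}\cos\theta+Z_{12}\sin\theta),\qquad B_\theta=A_{\theta+\pi/2},\qquad C_S=(P_XZ_i:i\in S),$$

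$$\alpha=1-2a_1,\qquad\gamma(S)=-2\sum_{i\in S}a_i.$$

The matrix $C_\emptyset$ has no columns.

A *chain of length $j$* is a sequence $S_1\supseteq\cdots\supseteq S_j$ of subsets of $\{2,\ldots,r\}$. Repeated and empty sets are allowed. Let $T_\theta(S_1,\ldots,S_j)$ be the matrix of the linear map

$$(g_1,x_1,\ldots,g_j,x_j)\mapsto\big(A_\theta g_l+C_{S_l}x_l+B_\theta g_{l+1}\big)_{l=1}^j,\qquad g_{j+1}=0.$$

Thus $T_\theta(S)=(A_\theta,C_S)$, and

$$T_\theta(S_1,S_2,S_3)=\begin{pmatrix}A_\theta&C_{S_1}&B_\theta&0&0&0\\0&0&A_\theta&C_{S_2}&B_\theta&0\\0&0&0&0&A_\theta&C_{S_3}\end{pmatrix}.$$

**Theorem 1.** *In model (2.2), suppose that $\operatorname{rank}X=p$, $\mathrm{SSE}>0$, $d_1=2$, and $d_i=1$ for $i\ge2$. The posterior is proper if and only if the following four conditions hold.*

*(i) $2a_i<1-d_i$ for every $i$.*

*(ii) For every $S\subseteq\{2,\ldots,r\}$,*

$$\begin{aligned}\operatorname{rank}C_S&>\gamma(S)\quad\text{if }S\ne\emptyset,\\ \max_\theta\operatorname{rank}(A_\theta,C_S)&>\alpha+\gamma(S),\\ \operatorname{rank}(A_0,B_0,C_S)&>2\alpha-2+\gamma(S).\end{aligned}$$

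*(iii) $n-p+2\sum_id_ia_i+2b>0$.*

*(iv) For every $\theta\in[0,\pi)$ and every chain of length $j\in\{1,2,3\}$,*

$$\operatorname{rank}T_\theta(S_1,\ldots,S_j)+1>\sum_{l=1}^j\{\alpha+\gamma(S_l)\}.$$

*Moreover, (i), (ii) and (iv) together are equivalent to $J<\infty$.*

Only finitely many angles need to be examined. Since $T_\theta$ is block triangular, its rank is at least $\sum_l\operatorname{rank}(A_\theta,C_{S_l})$. Hence (ii) implies (iv) except at angles where some $(A_\theta,C_S)$ falls below its maximal rank. Those angles are zeros of a nonzero trigonometric polynomial.

The three lines of (ii) govern the regions where the variances indexed by $S$ are large together with zero, one or two eigenvalues of $\Sigma_1$. Condition (iv) governs the regions where, in addition, the leading eigenvector of $\Sigma_1$ approaches an exceptional angle. The proof first produces an inequality for every chain, of any length. It then shows that, given (ii), a shortest violating chain has length at most three, whatever the size of the model.

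**Corollary 1.** *If every $2a_i$ is an integer, Theorem 1 remains true with (iv) restricted to $j=1$. In particular, under its assumptions, flat priors give a proper posterior if and only if $n>p+2r+6$ and, for every $S$,*

$$\begin{aligned}\operatorname{rank}C_S&\ge2|S|+1\ \ (S\neq\emptyset),&\qquad\min_\theta\operatorname{rank}(A_\theta,C_S)&\ge2|S|+4,\\ \max_\theta\operatorname{rank}(A_\theta,C_S)&\ge2|S|+5,&\qquad\operatorname{rank}(A_0,B_0,C_S)&\ge2|S|+7.\end{aligned}$$

## 3. APPLICATIONS

### 3.1 An Animal Breeding Model

In a sire and maternal grandsire model, each bull has one effect on its offspring and a second, correlated effect on the offspring of its daughters. Let $Z_{11}$ and $Z_{12}$ be the two incidence matrices, and let $u_1\sim N(0,\Sigma_1\otimes K)$ for a known positive definite relationship matrix $K$. Replacing $Z_{1k}$ by $Z_{1k}K^{1/2}$, as in Hobert and Casella (1996, Sec. 3.1), gives the form (2.2). This changes none of the ranks in Theorem 1.

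Consider flat priors, a common mean, and no other factors. Suppose that $q$ distinct bulls occur in the records, $q_s$ as sires and $q_g$ as grandsires, and that the sire by grandsire layout is connected. Then $A_0g+B_0\tilde g=0$ exactly when $g$ is constant over the sires and $\tilde g$ is constant over the grandsires. Hence

$$\operatorname{rank}A_0=q_s-1,\qquad\operatorname{rank}A_{\pi/2}=q_g-1,\qquad\operatorname{rank}(A_0,B_0)=q_s+q_g-2.$$

At all other angles $A_\theta$ has rank $q-1$ if some bull occurs in both roles, and rank $q-2$ otherwise. Also, $\mathrm{SSE}>0$ forces $n\ge q_s+q_g$. By Corollary 1, the posterior is proper if and only if there are at least five sires, at least five grandsires, and at least six distinct bulls.

### 3.2 Growth Curves

Return to (1.1), where $r=1$ and all sets $S_l$ are empty. Write $f(h)$ for the vector with entries $f(h_i)$, and let $\Delta f(x)=f(x+1)-f(x)$. The mean vector is $Z_{11}f(h)+Z_{12}\Delta f(h)$, and $Z_1$ has full column rank. Therefore $A_0g+B_0\tilde g=0$ exactly when $(g,\tilde g)=(f(h),\Delta f(h))$ for a polynomial $f$ of degree less than $p$. Such a polynomial is determined by $f(h)$, so $\operatorname{rank}(A_0,B_0)=2q-p$.

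If $\sin\theta\ne0$, the equation $f\sin\theta=\Delta f\cos\theta$ forces $f=0$, so $A_\theta$ has rank $q$. At $\theta=0$, the null vectors of $T_0$ for a chain of length $j$ are given by $g_l=\Delta^{l-1}f(h)$ with $\Delta^jf=0$. They form a space of dimension $\min(j,p)$. Conditions (ii) and (iv) thus become

$$-2a<q-\frac p2,\qquad-2a<q-1-\frac{\min(j,p)-1}{j}\quad(j=1,2,3).$$

The first inequality implies (iii), and (1.2) follows.

The number three in Theorem 1 is therefore best possible. If $p=3$ and $q-5/3\le-2a<q-3/2$, the only condition that fails is (iv) with $j=3$.

The example also shows that the ranks of the matrices $A_\theta$ and $(A_0,B_0)$ do not determine propriety. Replace the mean in (1.1) by $\beta_1+\beta_2(h_i+m_it)$, where the vectors $1,h,m$ are linearly independent. All of those ranks are the same as in (1.1) with $p=2$. But $T_0$ now has a one-dimensional null space for every $j$, and the upper limit for $-2a$ moves from $q-3/2$ to $q-1$.

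## 4. MORE AND LARGER COVARIANCE MATRICES

### 4.1 Two Exact Reductions

Now let $d_1,\ldots,d_r$ be arbitrary. Conditions (i) and (iii) keep their meaning. Let $\tau_i$ be the dimension of the sum of the row spaces of $P_XZ_{i1},\ldots,P_XZ_{id_i}$. Call coefficient $k$ of factor $i$ *free* if deleting $Z_{ik}$ lowers the rank of $P_XZ$ by $\tau_i$.

The submodels below keep the same $X$ and the same exponents $a_i$. A factor with no coefficients is dropped, and $J=1$ if no factors remain.

**Theorem 2.** *Assume (i).*

1. *Suppose that the factors form two groups whose projected design matrices have column spaces meeting only in $0$. Then $J<\infty$ if and only if the integral (2.3) is finite for each group.*
2. *Suppose that coefficient $k$ of factor $i$ is free. Then $J<\infty$ if and only if $\tau_i>d_i-1-2a_i$ and the integral (2.3) is finite after $Z_{ik}$ is deleted and $d_i$ is lowered by one.*

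These steps may be repeated. If they end with groups that each contain at most one $2\times2$ matrix, all other components being scalar, then propriety is decided exactly. Groups with a $2\times2$ matrix are covered by Theorem 1, and purely scalar groups by Theorem 3 below.

For example, take one factor with $q$ subjects and $d\ge3$ coefficients, where $Z_1$ has full column rank. Suppose that the first two coefficients are regressed on subject-level predictors, so that

$$X=(Z_{11}H_1,\ Z_{12}H_2,\ Z_{13}1,\ldots,Z_{1d}1).$$

Here $H_k$ is $q\times p_k$ of rank $p_k$ and has a column of ones. Let $p_0$ be the dimension of the intersection of the column spaces of $H_1$ and $H_2$.

Coefficients $d,d-1,\ldots,3$ are free in turn, with $\tau_1=q-1$. After their deletion, $A_\theta$ has rank $q-p_1$ at $0$, rank $q-p_2$ at $\pi/2$, and rank $q-p_0$ elsewhere, while $(A_0,B_0)$ has rank $2q-p_1-p_2$. By Theorem 2 and the first statement of Corollary 1, flat priors give a proper posterior if and only if

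$$q>\max\{2d+1,\ d+2+p_0,\ d+1+p_1,\ d+1+p_2\}\quad\text{and}\quad n-p>d(d+1)+2.$$

When $p_1=p_2=1$ the first requirement is $q>2d+1$, in agreement with the exchangeable case of Berger et al. (2005).

### 4.2 Conditions for the General Model

Let $\mathbf k=(k_1,\ldots,k_r)$ be integers with $0\le k_i\le d_i$. For orthogonal projections $\Pi_i$ of rank $k_i$ on $\Re^{d_i}$, put

$$N(\Pi)=\sum_iP_XZ_i(\Pi_i\otimes I_{q_i})Z_i'P_X.$$

Let $\rho^-(\mathbf k)$ and $\rho^+(\mathbf k)$ be the smallest and largest possible ranks of $N(\Pi)$, and let $c(\mathbf k)=\sum_ik_i(d_i-k_i-2a_i)$.

**Theorem 3.** *In model (2.2), suppose that $\operatorname{rank}X=p$ and $\mathrm{SSE}>0$.*

1. *If (i) and (iii) hold and $\rho^-(\mathbf k)>c(\mathbf k)$ for every $\mathbf k\ne0$, then the posterior is proper.*
2. *If the posterior is proper, then (i) and (iii) hold, and $\rho^+(\mathbf k)>c(\mathbf k)$ and $\rho^-(\mathbf k)>-2\sum_ik_ia_i$ for every $\mathbf k\ne0$.*

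*Both statements hold with (iii) omitted and propriety replaced by $J<\infty$.*

The two parts agree whenever $\rho^-=\rho^+$, as happens when every $d_i=1$. In general they do not. For (1.1) with $p=2$, part 1 requires $-2a<q-2$ and part 2 requires $-2a<q-1$, whereas the true limit is $q-3/2$. Dimension inequalities over subspaces play a similar role in the Brascamp–Lieb theory of Bennett, Carbery, Christ and Tao (2008).

## 5. DISCUSSION

For a model with one correlated pair of effects and any number of scalar components, propriety under power priors can be settled by finitely many rank calculations before a Markov chain is run. No balance is needed. The factors may be nested or crossed, and some subjects may have too few observations to estimate their own slopes.

We have not obtained an exact condition for every model of the form (2.2). If the reductions of Theorem 2 leave a $3\times3$ or larger matrix, or two $2\times2$ matrices in the same group, only Theorem 3 is available. The proof of Theorem 1 uses the fact that a nonzero polynomial in one variable behaves locally like a power, and this fails when the eigenvectors depend on several angles. Data with $\mathrm{SSE}=0$, which arise in animal models with one record per animal, also lie outside our results.

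## APPENDIX: THEOREM PROOFS

We write $f\asymp g$ if $c_1g\le f\le c_2g$ for positive constants $c_1,c_2$. For symmetric matrices the inequalities refer to the nonnegative definite order. Comparable positive definite matrices have comparable determinants.

### A.1 Proof of Theorem 1 and Corollary 1

We use four lemmas. The first holds for all $d_1,\ldots,d_r$. Its device of bounding the quadratic form on both sides comes from Hobert and Casella (1996).

**Lemma 1.** *The posterior is proper if and only if (iii) holds and $J<\infty$. If $J<\infty$, then (i) holds.*

*Proof.* Integrate out $\beta$ and the $u_i$, and substitute $\Sigma_i=\sigma_\epsilon^2\Gamma_i$. Up to a constant, the marginal density of $y$ is the integral (2.3) with the extra factor

$$\int_0^\infty(\sigma_\epsilon^2)^{-\zeta-1}\exp\{-Q/(2\sigma_\epsilon^2)\}\,d\sigma_\epsilon^2.$$

Here $2\zeta$ is the left side of (iii), and

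$$Q=y'P_XM^{-1}P_Xy=\min_u\Big\{\|P_X(y-Zu)\|^2+\sum_iu_i'(\Gamma_i^{-1}\otimes I)u_i\Big\}.$$

Thus $0<\mathrm{SSE}\le Q\le y'P_Xy$. The extra factor is infinite if $\zeta\le0$, and lies between two positive constants if $\zeta>0$. This proves the first statement.

Write $\Gamma_i=O_i\operatorname{diag}(e^{2w_{i1}},\ldots,e^{2w_{id_i}})O_i'$, with $O_i$ orthogonal and $w_{i1}\ge\cdots\ge w_{id_i}$. The Jacobian of the spectral decomposition is proportional to the product of the eigenvalue differences (Muirhead 1982, Sec. 3.2). With $dO$ denoting Haar measure, we obtain

$$J\propto\int|M|^{-1/2}e^{\langle\gamma,w\rangle}V(w)\,dw\,dO,\qquad\gamma_{ik}=d_i+1-2k-2a_i, \tag{A.1}$$

where $V(w)=\prod_i\prod_{k<l}\{1-e^{-2(w_{ik}-w_{il})}\}$. Note that $V\le1$, and that $V$ is bounded away from zero where all gaps $w_{ik}-w_{i,k+1}$ are at least one.

Condition (i) says that every $\gamma_{id_i}$ is positive, and hence that every $\gamma_{ik}$ is. If $\gamma_{id_i}\le0$, confine the other coordinates to a box and let $w_{id_i}\to-\infty$. Then $|M|$ stays bounded and (A.1) diverges. □

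The next lemma is a form of the classical relation between pole orders and block Toeplitz ranks (Van Dooren, Dewilde and Vandewalle 1979). The *principal part* of a Laurent series in $z$ consists of its terms with negative exponents.

**Lemma 2.** *Let $G(z)$ be a matrix of real Laurent polynomials. Let $\ell(G)$ be the dimension of the space of principal parts of $G(z)g(z)$, as $g$ ranges over polynomial vectors. Then $|I+G(z)G(z)'|^{1/2}\asymp z^{-\ell(G)}$ as $z\downarrow0$.*

*Proof.* Apply the Smith normal form (Gantmacher 1959, Chap. VI) to $z^mG$ for large $m$, and absorb the factors that do not vanish at zero. This gives $G=U_1\Lambda U_2$, where $U_1$ and $U_2$ are analytic and invertible near zero, and $\Lambda$ is rectangular diagonal with nonzero entries $z^{n_1},z^{n_2},\ldots$.

Letting $g$ be analytic near zero produces no new principal parts, and multiplication by $U_1$ induces a linear bijection of principal parts. Hence $\ell(G)=\ell(\Lambda)=\sum_k\max(-n_k,0)$. Also $I+GG'\asymp U_1(I+\Lambda\Lambda')U_1'$, whose determinant is comparable to $\prod_k(1+z^{2n_k})$. □

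For the rest of Section A.1, $d_1=2$ and $d_i=1$ for $i\ge2$. Then $\gamma_{11}=\alpha$, $\gamma_{12}=\alpha-2$, and $\gamma(S)=\sum_{i\in S}\gamma_{i1}$. The *margin* of an inequality in (ii) is its left side minus its right side. The margin of a chain of any length is

$$\mu_\theta(S_1,\ldots,S_j)=\operatorname{rank}T_\theta(S_1,\ldots,S_j)+1-\sum_{l=1}^j\{\alpha+\gamma(S_l)\}.$$

The chain of length zero has margin one.

**Lemma 3.** *Assume (i). Then $J<\infty$ if and only if (ii) holds and every chain has positive margin at every $\theta$.*

*Proof. Step 1: localization.* Let $o=(\cos\phi,\sin\phi)'$ be the leading eigenvector of $\Gamma_1$. Under Haar measure, $\phi$ is uniform modulo $\pi$. By compactness, $J<\infty$ if and only if every $\theta$ has a neighborhood of values of $\phi$ over which (A.1) is finite.

Fix $\theta$, drop it from the notation, and put $s=\tan(\phi-\theta)$. Then $A_\phi=\cos(\phi-\theta)(A+sB)$ and $\Gamma_1\asymp e^{2w_{11}}oo'+e^{2w_{12}}I_2$. For $|s|\le1$ it follows that $M\asymp I+GG'$, where

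$$G=G(w,s)=\big(e^{w_{11}}(A+sB),\ e^{w_{12}}A,\ e^{w_{12}}B,\ e^{w_{21}}C_{\{2\}},\ldots,e^{w_{r1}}C_{\{r\}}\big).$$

By the Cauchy–Binet formula, $|I+GG'|$ is the sum of the squares of all square minors of $G$, including the empty minor $1$. Each minor has the form $e^{\langle m,w\rangle}R(s)$, with $m$ an integer vector and $R$ a polynomial. Discard the minors that vanish identically. Choose $s_0\in(0,1]$ so that no remaining $R$ vanishes on $0<|s|\le s_0$, and let $\nu$ be the order of $R$ at zero. Then, uniformly in $w$ and in $|s|=e^{-v}\le s_0$,

$$|I+GG'|^{1/2}\asymp e^{F(w,v)},\qquad F(w,v)=\max\{\langle m,w\rangle-\nu v\}, \tag{A.2}$$

where the maximum is over the remaining minors.

*Step 2: a test on a cone.* This step is the usual Newton polyhedron argument (see Varchenko 1976). Put

$$\Phi(w,v)=F(w,v)+v-\langle\gamma,w\rangle,\qquad\mathcal K=\{(w,v):w_{11}\ge w_{12},\ v\ge0\}.$$

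Up to constants, the part of (A.1) with $|s|\le s_0$ is at most $\int_{\mathcal K}e^{-\Phi}$, and at least the integral of $e^{-\Phi}$ over the translate $\{w_{11}\ge w_{12}+1,\ v\ge-\log s_0\}$.

The function $\Phi$ is Lipschitz and positively homogeneous. If it is positive on $\mathcal K\setminus\{0\}$, it grows linearly there and the integral converges. If it is nonpositive on a ray of $\mathcal K$, it is bounded above on an infinite tube in the translate, and the integral diverges however small $s_0$ is. Local finiteness is therefore equivalent to $\Phi>0$ on $\mathcal K\setminus\{0\}$.

The cone $\mathcal K$ is a finite union of pointed rational polyhedral cones on which $\Phi$ is linear. Hence it suffices to test integer points.

We may also take $w\ge0$. Replacing $w$ by its positive part $w^+$ changes $I+GG'$ only by bounded factors. By (A.2), homogeneity and continuity, $F(w,v)=F(w^+,v)$. Thus $\Phi(w,v)=\Phi(w^+,v)+\langle\gamma,w^-\rangle$, where $w^-=w^+-w$, and all $\gamma_{ik}$ are positive.

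*Step 3: evaluation of $\Phi$.* Let $w\ge0$ be an integer vector with $w_{11}\ge w_{12}$. For $l=1,2,\ldots$, put $S_l=\{i\ge2:w_{i1}\ge l\}$. Call $l$ *lower* if $l\le w_{12}$, *middle* if $w_{12}<l\le w_{11}$, and *upper* if $l>w_{11}$. Then $\langle\gamma,w\rangle$ is the sum over $l$ of

$$2\alpha-2+\gamma(S_l),\qquad\alpha+\gamma(S_l),\qquad\text{or}\qquad\gamma(S_l),$$

according as $l$ is lower, middle or upper.

First let $v=0$, and apply Lemma 2 to $G(-w\log z,s_0)$. By (A.2), $F(w,0)=\ell(G)$. The coefficients of $z^{-1},z^{-2},\ldots$ in $Gg$ vary independently of one another. Hence $F(w,0)$ is the sum over $l$ of

$$\operatorname{rank}(A,B,C_{S_l}),\qquad\operatorname{rank}(A+s_0B,C_{S_l}),\qquad\text{or}\qquad\operatorname{rank}C_{S_l},$$

in the same three cases. The first rank does not depend on $\theta$. By the choice of $s_0$, the second equals $\max_\phi\operatorname{rank}(A_\phi,C_{S_l})$. So $\Phi(w,0)$ is a sum of margins from (ii). Each margin occurs alone for some $w$ with entries in $\{0,1\}$. Consequently, $\Phi(w,0)>0$ for all $w\ne0$ exactly when (ii) holds.

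Now let $v$ be a positive integer, and apply Lemma 2 to $G(-w\log z,z^v)$. Again $F(w,v)=\ell(G)$. The coefficient of $z^{-l}$ in $Gg$ is

$$Ag_l+C_{S_l}x_l+Bg_{l+v},$$

plus, when $l$ is lower, an arbitrary vector in the column space of $(A,B)$. The $x_l$ are arbitrary. The $g_l$ are arbitrary for $l\le w_{11}$ and zero for $l>w_{11}$.

The lower and upper coefficients therefore vary independently of all the others, and contribute the same ranks as before. The middle values of $l$ fall into $v$ residue classes modulo $v$, some possibly empty, and different classes involve different variables. The class $l,l+v,\ldots$ contributes $\operatorname{rank}T(S_l,S_{l+v},\ldots)$. Distributing the term $v$ of $\Phi$ among the classes shows that $\Phi(w,v)$ is the sum of the margins of these $v$ chains and of some margins from (ii). It is positive under the stated conditions.

Conversely, given a chain of length $j$, take $v=1$, $w_{11}=j$, $w_{12}=0$, and $w_{i1}=\#\{l:i\in S_l\}$ for $i\ge2$. Then $\Phi(w,1)=\mu_\theta(S_1,\ldots,S_j)$, so this margin must be positive if $J<\infty$. □

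It remains to bound the length of the chains. The subspaces used for this are a variant of the sequences of Wong (1974) for matrix pencils.

**Lemma 4.** *Assume (ii), fix $\theta$, and let $S_1\supseteq\cdots\supseteq S_j$ be a shortest chain with $\mu_\theta\le0$. Then $j\le3$. If every $2a_i$ is an integer, then $j=1$.*

*Proof.* Write $q=q_1$, and let $\operatorname{col}$ denote column space. Put $E_{j+1}=\{0\}$ and, for $l=j,\ldots,1$, define

$$L_l=\operatorname{col}(C_{S_l})+BE_{l+1},\qquad E_l=\{g\in\Re^q:Ag\in L_l\},$$

$$\delta_l=\dim\{\operatorname{col}(A)+L_l\}=\dim L_l+q-\dim E_l.$$

Downward induction shows that $E_l\supseteq E_{l+1}$, because the sets $S_l$ are nested. It also shows that $E_l$ is the set of components $g_l$ of null vectors of $T(S_l,\ldots,S_j)$. Hence the vectors in the range of $T(S_l,\ldots,S_j)$ that vanish below the first block row form a copy of $\operatorname{col}(A)+L_l$. The projection of that range onto the remaining block rows is the range of $T(S_{l+1},\ldots,S_j)$. Therefore

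$$\operatorname{rank}T(S_1,\ldots,S_j)=\delta_1+\cdots+\delta_j.$$

Delete one set $S_l$ from the chain. The spaces with larger index do not change. Those with smaller index can only shrink, since their recursion now starts from $E_{l+1}\subseteq E_l$. The rank thus falls by at least $\delta_l$. Since the shorter chain has positive margin,

$$\delta_l<\alpha+\gamma(S_l),\qquad l=1,\ldots,j. \tag{A.3}$$

If every $2a_i$ is an integer, (A.3) gives $\operatorname{rank}(A,C_{S_j})+1=\delta_j+1\le\alpha+\gamma(S_j)$. Then $\mu_\theta(S_j)\le0$, so $j=1$.

For general $a_i$, suppose that $j\ge2$. We use each line of (ii) once.

First, $\delta_j=\operatorname{rank}C_{S_j}+q-\dim E_j$ and $\operatorname{rank}C_{S_j}\ge\gamma(S_j)$. By (A.3),

$$q-\dim E_j<\alpha. \tag{A.4}$$

Second, suppose that $E_l=E_{l+1}$ for some $l$. Then $(A+sB)E_l\subseteq L_l$ for every $s$, so

$$\operatorname{rank}(A+sB,C_{S_l})\le\dim L_l+q-\dim E_l=\delta_l.$$

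The maximum in the second line of (ii) is attained at all but finitely many angles, so this contradicts (A.3). Every inclusion $E_l\supseteq E_{l+1}$ is therefore strict, and

$$\dim E_2\ge\dim E_j+j-2. \tag{A.5}$$

Third, the space $\operatorname{col}(A)+L_1$ contains $BE_2$. The last line of (ii) then gives

$$2\alpha-2+\gamma(S_1)<\operatorname{rank}(A,B,C_{S_1})\le\delta_1+q-\dim E_2.$$

Combining this with (A.3), (A.5) and (A.4), in that order, yields

$$\alpha-2<q-\dim E_2\le q-\dim E_j-(j-2)<\alpha-j+2.$$

Hence $j<4$. □

Lemmas 1, 3 and 4 prove Theorem 1 and the first statement of Corollary 1. The second statement follows on putting $a_1=-3/2$, $a_i=-1$ for $i\ge2$, and $b=-1$, so that $\alpha=4$ and $\gamma(S)=2|S|$. □

### A.2 Proof of Theorem 2

Let $\xi\sim N_n(0,I)$, and let $W_i$ be the $q_i\times d_i$ matrix with columns $Z_{ik}'P_X\xi$. Then

$$|M|^{-1/2}=\mathrm E\exp\Big\{-\tfrac12\sum_i\operatorname{tr}(\Gamma_iW_i'W_i)\Big\}.$$

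For $2a<1-d$ and positive definite $d\times d$ matrices $\Omega$, the multivariate gamma integral gives

$$\int e^{-\operatorname{tr}(\Gamma\Omega)/2}|\Gamma|^{-a-(d+1)/2}\,d\Gamma\propto|\Omega|^{a}$$

(Muirhead 1982, Theorem 2.1.11). By monotone convergence the integral is infinite when $\Omega$ is singular and nonnegative definite. Tonelli's theorem now yields

$$J\propto\mathrm E\prod_i|W_i'W_i|^{a_i}. \tag{A.6}$$

The vector $Z'P_X\xi$ is centered normal, and its support is the row space $\mathcal R$ of $P_XZ$. Any two centered normal densities on $\mathcal R$ bound each other after a dilation and multiplication by a constant. The integrand in (A.6) is homogeneous, so finiteness is unchanged if we use any other centered normal law with support $\mathcal R$.

In part 1, $\mathcal R$ is contained in the product of the row spaces of the two groups, and it has the same dimension. We may therefore take the groups to be independent, and (A.6) splits into two positive factors.

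In part 2, let $\mathcal H$ be the $\tau_i$-dimensional sum of row spaces from Section 4.1. It contains every column of $W_i$. Let $\widetilde{\mathcal R}$ be the row space of $P_XZ$ after the deletion. Then $\mathcal R\subseteq\widetilde{\mathcal R}\times\mathcal H$, and freeness says that the dimensions agree. We may therefore take column $k$ of $W_i$ to be standard normal on $\mathcal H$ and independent of everything else.

Let $\widetilde W_i$ consist of the other columns of $W_i$. If it has deficient column rank with positive probability, both the original and the reduced integral are infinite. Otherwise

$$|W_i'W_i|=|\widetilde W_i'\widetilde W_i|\,Y,$$

where $Y$ is the squared distance from column $k$ to $\operatorname{col}(\widetilde W_i)$. The variable $Y$ is independent of the remaining columns of all the factors, and is chi-squared with $\tau_i-d_i+1$ degrees of freedom ($Y=0$ if that number is zero). Since $a_i<0$, we have $\mathrm EY^{a_i}<\infty$ exactly when $\tau_i-d_i+1+2a_i>0$. □

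### A.3 Proof of Theorem 3

By Lemma 1 it suffices to assume (i) and study (A.1). Note that $c(\mathbf k)=\sum_i\sum_{l\le k_i}\gamma_{il}$. Given $\mathbf k$, let $\Pi_i$ be the projection onto the first $k_i$ columns of $O_i$.

*Part 1.* By compactness there is an $\eta\in(0,1]$ such that, for all $\mathbf k$ and $O$, at least $\rho^-(\mathbf k)$ eigenvalues of $N(\Pi)$ are $\eta$ or larger. For $h>0$, put $k_i(h)=\#\{l:w_{il}>h\}$. With $\mathbf k=\mathbf k(h)$ we have $M\ge e^{2h}N(\Pi)$, so at least $\rho^-(\mathbf k(h))$ eigenvalues of $M$ are $\eta e^{2h}$ or larger. All eigenvalues of $M$ are at least one, and integrating this count over $h$ gives

$$\tfrac12\log|M|-\tfrac n2\log\eta\ge\int_0^\infty\rho^-(\mathbf k(h))\,dh.$$

Also $\langle\gamma,w^+\rangle=\int_0^\infty c(\mathbf k(h))\,dh$. Let $\varepsilon=\min_{\mathbf k\ne0}\{\rho^-(\mathbf k)-c(\mathbf k)\}$, which is positive. The integrand in (A.1) is at most a constant times

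$$\exp\Big\{-\varepsilon\max_{i,l}w_{il}^+-\langle\gamma,w^-\rangle\Big\},$$

and this is integrable.

*Part 2.* Fix $\mathbf k\ne0$. For $h=2,4,6,\ldots$, consider the disjoint unit boxes

$$0\le w_{il}-h\,1\{l\le k_i\}-2(d_i-l)\le1\qquad\text{for all }i,l.$$

On the box indexed by $h$, we have $V(w)e^{\langle\gamma,w\rangle}\asymp e^{hc(\mathbf k)}$ and $M\asymp I+e^{2h}N(\Pi)$. The box therefore contributes at least a constant times $\exp[h\{c(\mathbf k)-\rho^+(\mathbf k)\}]$ to $J$. Summing over $h$ shows that $\rho^+(\mathbf k)>c(\mathbf k)$ is necessary.

Finally, choose $\Pi^*$ with $\operatorname{rank}N(\Pi^*)=\rho^-(\mathbf k)$, and restrict $O$ so that $\|\Pi_i-\Pi_i^*\|\le e^{-h}$ for all $i$. The projections of rank $k_i$ form a compact manifold of dimension $k_i(d_i-k_i)$, so this set has Haar measure comparable to $\exp\{-h\sum_ik_i(d_i-k_i)\}$. On it,

$$\Pi_i=\Pi_i^2\le2\Pi_i^*+2(\Pi_i-\Pi_i^*)^2\le2\Pi_i^*+2e^{-2h}I.$$

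Hence $|M|^{1/2}$ is at most a constant times $e^{h\rho^-(\mathbf k)}$, and the box contributes at least a constant times $\exp[h\{-2\sum_ik_ia_i-\rho^-(\mathbf k)\}]$. Summing over $h$ shows that $\rho^-(\mathbf k)>-2\sum_ik_ia_i$ is necessary. □
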